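\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newproof{proof}{Proof}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ex}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{On the exact order of convergence for the nonlinear matrix equations $X\pm A^{H}f(X)^{-1}A=Q$ with a positive operator $f$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiang analyzed the fixed-point iteration for the equations $X\pm A^Hf(X)^{-1}A=Q$ when $f$ is involutive, multiplicative, additive and positive. We keep only the last two assumptions, with $f(I)>0$ and $Q>0$, and determine the exact order of the error whenever a positive definite solution exists. The main result concerns the critical case, in which the derivative at the maximal solution $X_M$ has spectral radius one. For an $n\times n$ unknown we prove that $k^{\theta}(X_k-X_M)$ converges to a nonzero matrix for some rational number $\theta\in[2^{1-n},1]$. The lower end of this interval is attained for every $n$, and every rational number in $(0,1]$ occurs for some $n$. For the operators considered by Chiang, $\theta=1$.
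\end{abstract}

\begin{keyword}
Nonlinear matrix equation\sep Maximal positive definite solution\sep Positive operator\sep Critical case\sep Sublinear convergence\sep Semialgebraic function
\MSC 15A24\sep 65H10\sep 15B48\sep 14P10
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper deals with the nonlinear matrix equations
\begin{subequations}\label{NME}
\begin{align}
X+A^Hf(X)^{-1}A&=Q,\label{plus}\\
X-A^Hf(X)^{-1}A&=Q.\label{minus}
\end{align}
\end{subequations}
Here $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $\mathbb H^n$ is the real vector space of $n\times n$ Hermitian matrices over $\mathbb F$, $A\in\mathbb F^{m\times n}$, and $Q\in\mathbb H^n$ is positive definite. Throughout, the operator $f:\mathbb H^n\to\mathbb H^m$ is subject to two assumptions:
\begin{itemize}
\item[(b1)] Additivity: $f(X+Y)=f(X)+f(Y)$.
\item[(b2)] Positivity: $f(X)\ge0$ whenever $X\ge0$, and $f(I)>0$.
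\end{itemize}
Without $f(I)>0$, no value of $f$ would be invertible. Chiang \cite{Chiang} studied Eqs.~\eqref{NME} for additive positive operators on $\mathbb F^{n\times n}$ which, in addition, have period two and preserve or reverse products. We first record how the two classes are related.

\begin{Proposition}\label{basic}
\begin{itemize}
\item[(1)] Under (b1) and (b2), $f$ is real linear and order preserving, and
$\lambda_{\min}(X)f(I)\le f(X)\le\lambda_{\max}(X)f(I)$.
\item[(2)] On Hermitian matrices, every operator considered in \cite{Chiang} has the form
\begin{equation}\label{cong}
f(X)=B^HXB\quad\mbox{or}\quad f(X)=B^H\overline XB,\qquad B\mbox{ nonsingular}.
\end{equation}
\end{itemize}
\end{Proposition}
\begin{proof}
1. An additive map is linear over $\mathbb Q$. For rational $t\ge\|X\|$ we have $-tf(I)\le f(X)\le tf(I)$. Hence $f$ is continuous and real linear, and the other claims follow.

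2. After composing with $X\mapsto X^H$ if necessary, $f$ is a ring automorphism. It acts on the scalar matrices by a field automorphism $\tau$ which maps $[0,\infty)$ into itself, so $\tau$ is the identity or the conjugation. The Skolem--Noether theorem gives $f(X)=B^{-1}\tau(X)B$. Since $f$ preserves $\mathbb H^n$, the matrix $BB^H$ commutes with all Hermitian matrices. Thus $B$ can be taken unitary.\qed
\end{proof}

Assumptions (b1) and (b2) allow much more than \eqref{cong}. They cover all unital positive linear maps, completely positive or not. With a block diagonal $f$ they also cover the equations $X\pm\sum_iA_i^Hf_i(X)^{-1}A_i=Q$. Our subject is the iteration
\begin{equation}\label{iter}
X_1=Q,\qquad X_{k+1}=\cF_\pm(X_k):=Q\mp A^Hf(X_k)^{-1}A,
\end{equation}
where the upper sign belongs to Eq.~\eqref{plus}. If a positive definite solution exists, then $X_k$ tends to the greatest such solution $X_M$, called the maximal solution. Up to sign, the derivative of $\cF_\pm$ at $X_M$ is the positive operator
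\[
\cL(H):=T^Hf(H)T,\qquad T:=f(X_M)^{-1}A.
\]
We write $\varrho$ for the spectral radius of $\cL$ and call the equation \emph{critical} if $\varrho=1$.

For $f(X)=X$, solvability was characterized in \cite{ERR,FL}. Linear convergence for $\varrho<1$ was proved in \cite{GL}, and the critical case was analyzed in \cite{Guo,CCGHLX}. Chiang \cite{Chiang} reduced his class to this standard equation by the Sherman--Morrison--Woodbury formula. His Theorem~3.1 gives $\varrho\le1$ and, when $\varrho<1$, the estimate $\limsup_k\|X_{2k}-X_M\|^{1/k}\le\varrho^2$. His Theorem~4.1 states that in the critical case the accelerated sequence $X_{2r^{j-1}}$ converges R-linearly with rate at least $1/r$.

For general $f$, existence and monotone convergence are treated in \cite{ER,RR}. Linear convergence to a stabilizing solution is known for the related stochastic Riccati equations \cite{GuoLiang}. We know of no convergence rate for \eqref{iter} in the critical case with a general positive $f$. The analysis in \cite{CCGHLX,Chiang} rests on a $2n\times2n$ matrix pencil, which is not available here.

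We determine the exact order of $X_k-X_M$ for every equation \eqref{NME} that satisfies (b1), (b2) and has a positive definite solution. In the critical case we show that
\[
k^\theta(X_k-X_M)\longrightarrow\Lambda\ne0,\qquad\theta\in\mathbb Q,\quad 2^{1-n}\le\theta\le1.
\]
The lower bound is attained for each $n$. As $n$ varies, $\theta$ takes every rational value in $(0,1]$.

The closest earlier results are commutative. For decomposable critical Galton--Watson processes with finite variances, Ogura \cite{Ogura} and Foster and Ney \cite{FN} found that survival probabilities decay like $k^{-2^{1-d}}$, where $d$ is the length of a chain of critical classes. Only powers of $1/2$ appear as exponents there.

Our proof borrows three ideas. Comparing an iteration with a semialgebraic discounted equation goes back to the work of Bewley and Kohlberg on stochastic games \cite{BK}; see also \cite{BGV}. The approximation by implicit steps in Lemma~\ref{approx} adapts the argument of Crandall and Liggett \cite{CL}. Proposition~\ref{exponent} is a facial reduction argument in the manner of Sturm \cite{Sturm}. The following known facts will be used.

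\begin{Lemma}\label{known}
\begin{itemize}
\item[1.] \cite{Bhatia} The map $X\mapsto-X^{-1}$ is order preserving and concave on the positive definite matrices.
\item[2.] \cite{Van} Let a linear operator on $\mathbb H^n$ preserve the positive semidefinite cone. Then its spectral radius is an eigenvalue with an eigenvector $V\ge0$, and no eigenvalue of the same modulus has a larger Jordan block.
\item[3.] \cite{BCR} A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A real semialgebraic function of $t$ either vanishes for all large $t$, or is asymptotic to $ct^{-\theta}$ as $t\to\infty$, with $c\ne0$ and $\theta\in\mathbb Q$. In particular, it has a limit if it is bounded.
\end{itemize}
\end{Lemma}

We let $p$ be the size of the largest Jordan block of $\cL$ for the eigenvalue $\varrho$. The norm is the spectral norm, $\langle X,Y\rangle=\tr(XY)$, and $\lambda_i(X)$ is the $i$th largest eigenvalue of $X$. Powers of a map denote its iterates. The letters $c$ and $C$ stand for positive constants which may depend on the equation and the starting matrix, but not on $k$ or $\eps$. We write $a\asymp b$ for $cb\le a\le Cb$.

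Section~2 normalizes the equations and introduces an auxiliary equation with a small parameter. Section~3 proves the main theorem. Section~4 shows that its restrictions on $\theta$ are sharp, and Section~5 concludes the paper.

\section{The transformation technique based on the error map}
\subsection{The solvability of Eqs.~\eqref{NME}}
For Eq.~\eqref{plus} we assume from now on, as in \cite{Chiang}, that
\begin{equation}\label{cond}
\mathcal S:=\{X>0:\ X\le\cF_+(X)\}\ne\emptyset.
\end{equation}
This is clearly necessary for the existence of a positive definite solution. The next lemma follows by standard arguments \cite{ER,FL}, which we include for completeness.

\begin{Lemma}\label{exist}
\begin{itemize}
\item[(1)] For Eq.~\eqref{plus}, $X_k$ decreases to a positive definite solution $X_M$, and $X_M\ge X$ for all $X\in\mathcal S$.
\item[(2)] Eq.~\eqref{minus} has exactly one positive definite solution $X_M$, and $X_k\to X_M$.
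\end{itemize}
\end{Lemma}
\begin{proof}
1. The map $\cF_+$ is continuous, order preserving and bounded above by $Q$. By induction, $X\le X_{k+1}\le X_k$ for every $X\in\mathcal S$. Let $k\to\infty$.

2. The map $\cF_-$ reverses the order and is bounded below by $Q$. Hence $X_{2k-1}\uparrow X'$ and $X_{2k}\downarrow X''$, where $X'\le X''$, $\cF_-(X')=X''$ and $\cF_-(X'')=X'$. Every positive definite solution lies between $X'$ and $X''$. Let $t\ge1$ be minimal with $X''\le tX'$. Then $f(X')^{-1}\le tf(X'')^{-1}$, so $X''\le tX'-(t-1)Q$. This forces $t=1$.\qed
\end{proof}

\subsection{An auxiliary equation}
Replace $X$ and $Q$ by $X_M^{-1/2}XX_M^{-1/2}$ and $X_M^{-1/2}QX_M^{-1/2}$, and replace $A$ and $f$ by
\[
f(X_M)^{-1/2}AX_M^{-1/2}\quad\mbox{and}\quad H\mapsto f(X_M)^{-1/2}f(X_M^{1/2}HX_M^{1/2})f(X_M)^{-1/2}.
\]
The iterates undergo a fixed congruence, $\cL$ undergoes a similarity, and the form \eqref{cong} is preserved. We therefore assume in the proofs that
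\begin{equation}\label{normal}
X_M=I,\qquad f(I)=I,\qquad Q=I\pm A^HA,\qquad\cL(H)=A^Hf(H)A.
\end{equation}
The errors $E_k:=X_k-I$ then satisfy $E_{k+1}=\pm\Psi(E_k)$, where
\begin{equation}\label{Psi}
\Psi(E):=A^Hf(E)\bigl(I+f(E)\bigr)^{-1}A.
\end{equation}

\begin{Lemma}\label{props}
On the positive semidefinite cone, $\Psi$ is order preserving, concave and Lipschitz continuous, and $0\le\Psi(E)\le A^HA$. For $E,F\ge0$ and $t\ge1$,
\begin{align}
&E\le tF\ \Longrightarrow\ \Psi(E)\le t\Psi(F),\label{sub}\\
&(1+\|E\|)^{-1}\cL(E)\le\Psi(E)\le\cL(E),\label{lin}\\
&\Psi(E)^2\le\|A\|^2\bigl(\cL(E)-\Psi(E)\bigr).\label{quad}
\end{align}
\end{Lemma}
\begin{proof}
Put $H=f(E)$ and $K=I-(I+H)^{-1}$, so that $\Psi(E)=A^HKA$. The first sentence follows from Lemma~\ref{known} and the resolvent identity. Concavity and $\Psi(0)=0$ give $\Psi(tF)\le t\Psi(F)$, and hence \eqref{sub}. The bound $0\le H\le\|E\|I$ gives \eqref{lin}. Finally, $\Psi(E)^2\le\|A\|^2A^HK^2A$ and $K^2\le H^2(I+H)^{-1}=H-K$.\qed
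\end{proof}

For Eq.~\eqref{plus}, Lemma~\ref{exist} shows that
\begin{equation}\label{nofix}
0\le E\le\Psi(E)\ \Longrightarrow\ E=0.
\end{equation}
We shall compare the $k$th error with the greatest solution of this inequality after it has been relaxed by a factor $1+\eps$, with $\eps$ of order $1/k$.

\begin{Lemma}\label{Zlem}
Consider Eq.~\eqref{plus}. For each $\eps>0$, the set $\{E\ge0:E\le(1+\eps)\Psi(E)\}$ has a greatest element $Z(\eps)$, and
\begin{equation}\label{Zeq}
Z(\eps)=(1+\eps)\Psi(Z(\eps)).
\end{equation}
The function $Z$ is semialgebraic and nondecreasing, and $Z(\eps)\to0$ as $\eps\to0$. If $\varrho=1$, then $\|Z(\eps)\|\ge\eps$.
\end{Lemma}
\begin{proof}
Iterate $(1+\eps)\Psi$ starting from $(1+\eps)A^HA$. The iterates decrease and dominate every element of the set, so their limit is the greatest element and satisfies \eqref{Zeq}. The set grows with $\eps$, and the graph of $Z$ is defined by a first-order formula. The limit of $Z$ at $0$ vanishes by \eqref{nofix}. If $\varrho=1$, choose $V\ge0$ with $\cL(V)=V$ and $\|V\|=1$. Then \eqref{lin} shows that $\eps V$ belongs to the set.\qed
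\end{proof}

In the critical case, Lemma~\ref{known} now yields a rational number $\theta\in(0,1]$ such that
\begin{equation}\label{theta}
\|Z(\eps)\|\asymp\eps^\theta\qquad(\eps\to0).
\end{equation}

\section{The convergence analysis of iteration~\eqref{iter}}
Until the statement of Theorem~\ref{main}, we consider Eq.~\eqref{plus} with $\varrho=1$. Besides $X_1=Q$, we allow any starting matrix $X_1>X_M$. In both cases $0\le E_{k+1}\le\Psi^{k-1}(A^HA)\to0$, and $Z(\eps)\le(1+\eps)E_1$ for small $\eps$. By \eqref{sub}, \eqref{Zeq} and induction,
\begin{equation}\label{Elow}
Z(\eps)\le(1+\eps)^kE_k\qquad\mbox{for all $k$ and all small }\eps.
\end{equation}

The ranges of the matrices $Z(\eps)$ are nested. We fix $\eps_0\in(0,1]$ such that they all equal one subspace $\cR\ne\{0\}$ for $0<\eps\le\eps_0$. Let $P$ be the orthogonal projection onto $\cR$, and put
\[
P'=I-P,\qquad\cK=\{E\ge0:E=PEP\},\qquad F_k=PE_kP.
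\]
Every element of $\cK$ is dominated by a multiple of $Z(\eps_0)$. By \eqref{sub} and \eqref{lin}, both $\Psi$ and $\cL$ therefore map $\cK$ into itself. For $E\in\cK$, let $\det_\cR E$ be the determinant of the restriction of $E$ to $\cR$. Lemmas~\ref{known} and~\ref{Zlem} give $\nu>0$ with
\begin{equation}\label{det}
\det\nolimits_\cR Z(\eps)\asymp\eps^\nu,\quad\mbox{and hence}\quad Z(\eps)\ge c\eps^\nu P,\qquad0<\eps\le\eps_0.
\end{equation}
Our first step shows that the error outside $\cR$ is negligible.

\begin{Lemma}\label{face}
There is $\sigma\in(0,1)$ such that $\|E_k-F_k\|\le C\sigma^k$.
\end{Lemma}
\begin{proof}
We may assume that $P\ne I$. For $E\ge0$ and $t>0$ we have
\begin{equation}\label{pinch}
(1-t)P'EP'-t^{-1}PEP\le E\le(1+t)P'EP'+(1+t^{-1})PEP.
\end{equation}
Let $\cL'(H)=P'\cL(H)P'$, regarded as a positive operator on the Hermitian matrices supported on $\cR^\perp$. Since $P'\cL(F_k)P'=0$, inequalities \eqref{lin} and \eqref{pinch}, with $t\to0$, give
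\[
P'E_{k+1}P'\le\cL'(P'E_kP').
\]
Also $\|E_kP'\|^2\le\|E_k\|\,\|P'E_kP'\|$. It is thus enough to show that the spectral radius of $\cL'$ is less than one.

Suppose not. Then $\cL'(V)\ge V$ for some nonzero $V=P'VP'\ge0$. Let $\eps=\eps_0/3$. Applying \eqref{pinch} to $\cL(V)$ with $1-t=(1+2\eps)^{-1}$, we get $\cL(V)\ge(1+2\eps)^{-1}V-CP$. Moreover, $\cL(Z(\eps))\ge(1+\eps)^{-1}Z(\eps)$, and $Z(\eps)$ is positive definite on $\cR$. For a large number $M$, the matrix $E=V+MZ(\eps)$ therefore satisfies $\cL(E)\ge(1+2\eps)^{-1}E$. By \eqref{lin}, $sE\le(1+\eps_0)\Psi(sE)$ for small $s>0$. Hence $sE\le Z(\eps_0)$, which contradicts $P'EP'=V\ne0$.\qed
\end{proof}

Next we study an orbit which stays in $\cK$, namely
\[
G_k:=\Psi^k(Z(\eps_0)),\qquad k\ge0.
\]

\begin{Lemma}\label{ratio}
There is $\kappa>0$ such that, for all $k\ge1/\eps_0$,
\[
G_{k+1}\le G_k\le(1+\kappa/k)G_{k+1},\qquad e^{-1}Z(1/k)\le G_k\le Z(\kappa/k).
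\]
\end{Lemma}
\begin{proof}
Since $G_0=(1+\eps_0)G_1$, the sequence decreases. As in \eqref{Elow}, we have $Z(\eps)\le(1+\eps)^kG_k$ for $\eps\le\eps_0$. This gives $G_k\ge e^{-1}Z(1/k)$ and shows that each $G_k$ is positive definite on $\cR$.

Let $d_k$ be the least number with $G_k\le(1+d_k)G_{k+1}$. By \eqref{sub} and \eqref{nofix}, $0<d_{k+1}\le d_k\le\eps_0$. The definition of $Z$ gives $G_k\le Z(d_k)$. On $\cR$, the eigenvalues of $G_{j+1}^{-1}G_j$ are at least one, and the largest is $1+d_j$. Hence, by \eqref{det},
\[
(1+d_{2k})^k\le\frac{\det_\cR G_k}{\det_\cR G_{2k}}\le\frac{e^n\det_\cR Z(d_k)}{\det_\cR Z(1/(2k))}\le C(kd_k)^\nu.
\]
Put $v_k=kd_k$. Since $\log(1+d)\ge d/2$ on $[0,1]$, we obtain
\[
v_{2k}\le4\log C+4\nu\log v_k\le C'+v_k/2.
\]
Thus $v_k$ is bounded along the powers of two. As $d_k$ is nonincreasing, $d_k\le\kappa/k$ for all $k\ge1$. The two remaining inequalities follow.\qed
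\end{proof}

\begin{Lemma}\label{transfer}
For every $\eta>0$ and all large $k$, we have $e^{-\eta}G_k\le F_k\le e^\eta G_k$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{face} and the Lipschitz continuity of $\Psi$, the matrices $F_{k+1}$ and $\Psi(F_k)$ differ by $O(\sigma^k)$. Both lie in $\cK$. By \eqref{Elow} and \eqref{det}, $F_k\ge ck^{-\nu}P$ for large $k$. So there are summable numbers $\beta_k\ge0$ with
\[
e^{-\beta_k}\Psi(F_k)\le F_{k+1}\le e^{\beta_k}\Psi(F_k)
\]
for large $k$. Fix a large $i$ such that $\sum_{k\ge i}\beta_k\le\eta/2$ and $F_i\le G_0$. Since $G_j\to0$, we can then fix $j$ with $G_j\le F_i$. Repeated use of \eqref{sub} gives
\[
e^{-\eta/2}G_{k-i+j}\le F_k\le e^{\eta/2}G_{k-i},\qquad k\ge i.
\]
By Lemma~\ref{ratio}, a fixed shift of the index changes $G_k$, in the semidefinite order, by a factor which tends to one.\qed
\end{proof}

These lemmas already give $\|E_k\|\asymp k^{-\theta}$. To obtain a limit, we replace the $k$ steps of the iteration by a fixed number of implicit steps. The result then depends semialgebraically on $k$.

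\begin{Lemma}\label{approx}
For every $\eta>0$ there is a semialgebraic function $W(t)$ with values in $\cK$, defined for all large real $t$, such that
\[
e^{-3\eta}G_k\le W(k)\le e^{3\eta}G_k\qquad\mbox{for all large integers }k.
\]
\end{Lemma}
\begin{proof}
Fix a number $u>\kappa^2/\eta$ and a positive integer $\ell$, to be chosen below. For $t\ge u/\eps_0$ put
\[
U=Z(u/t),\qquad\delta=\frac{\ell}{t+\ell},\qquad W_0=U.
\]
For $i=1,\dots,\ell$, let $W_i$ be the greatest matrix $Y$ satisfying
\begin{equation}\label{implicit}
0\le Y\le U,\qquad Y\le\delta W_{i-1}+(1-\delta)\Psi(Y).
\end{equation}
It exists because the last expression is a continuous order preserving function of $Y$ which maps the order interval $[0,U]$ into itself; its iterates starting from $U$ decrease to $W_i$. Define $W(t)=W_\ell$. Since $\ell$ is fixed, $W$ is semialgebraic.

Now let $t=k$ be a large integer and put $U_j=\Psi^j(U)$. By \eqref{sub} and \eqref{Zeq},
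\begin{equation}\label{Uj}
U_{j+1}\le U_j\le(1+u/k)U_{j+1}.
\end{equation}
We compare $U_k$ first with $G_k$ and then with $W(k)$.

1. Let $h=\lceil\kappa k/u\rceil$. Lemma~\ref{ratio} gives $G_h\le U\le G_0$, and therefore
\[
G_{k+h}\le U_k\le G_k\le(1+\kappa/k)^hG_{k+h}.
\]
The factor $(1+\kappa/k)^h$ tends to $e^{\kappa^2/u}<e^\eta$. Thus $e^{-\eta}G_k\le U_k\le G_k$ for large $k$.

2. Let $S_i$ be the sum of $i$ independent random variables, each taking the value $j\ge0$ with probability $\delta(1-\delta)^j$, and let $S_0=0$. Conditioning on whether the last summand is zero gives, for every bounded function $g$,
\begin{equation}\label{memory}
\Ex g(S_i)=\delta\,\Ex g(S_{i-1})+(1-\delta)\,\Ex g(S_i+1).
\end{equation}
Put $M_i=\Ex U_{S_i}\in[0,U]$. By \eqref{memory} and the concavity of $\Psi$,
\[
M_i=\delta M_{i-1}+(1-\delta)\,\Ex\Psi(U_{S_i})\le\delta M_{i-1}+(1-\delta)\Psi(M_i).
\]
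Hence $M_i\le W_i$ by induction on $i$.

For an upper bound, put $\gamma_{ij}=\Ex\,(1+u/k)^{\max(j-S_i,0)}\ge1$. We claim that $W_i\le\gamma_{ij}U_j$. For $i=0$ this follows from \eqref{Uj}, and for $j=0$ it says that $W_i\le U$. For $i,j\ge1$, induction on $i+j$ together with \eqref{implicit}, \eqref{sub} and \eqref{memory} gives
\[
W_i\le\bigl(\delta\gamma_{i-1,j}+(1-\delta)\gamma_{i,j-1}\bigr)U_j=\gamma_{ij}U_j.
\]
We have shown that $M_\ell\le W(k)\le\gamma_{\ell k}U_k$.

The variable $S_\ell$ has mean $k$ and variance $k(k+\ell)/\ell$. For $k\ge\ell$, Chebyshev's inequality bounds the probability of $|S_\ell-k|>\eta k/u$ by $\alpha:=2u^2/(\eta^2\ell)$. In view of \eqref{Uj},
\[
(1-\alpha)e^{-\eta}U_k\le W(k)\le(e^\eta+\alpha e^u)U_k.
\]
Choose $\ell$, depending only on $u$ and $\eta$, so that both factors lie in $[e^{-2\eta},e^{2\eta}]$. Combining this with part~1 proves the lemma.\qed
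\end{proof}

It remains to estimate the exponent.

\begin{Proposition}\label{exponent}
The number $\theta$ in \eqref{theta} satisfies $\theta\ge2^{1-\min(n,p)}$. If $f$ has the form \eqref{cong}, then $\theta=1$.
\end{Proposition}
\begin{proof}
1. Let $Z=Z(\eps)$ with $\eps\le\eps_0$, and put $D=\cL(Z)-\Psi(Z)\ge0$. From \eqref{lin}, \eqref{quad} and \eqref{Zeq},
\begin{equation}\label{Dbd}
Z^2\le CD,\qquad\|D\|\le C\|Z\|^2.
\end{equation}
Let $\cL^*$ be the adjoint of $\cL$. For $s>0$ the matrix $Y(s)=(1+s-\cL^*)^{-1}(I)$ is positive semidefinite, by the Neumann series. As $s\to0$,
\[
Y(s)=\sum_{j=1}^ps^{-j}Y_j+O(1),\qquad\cL^*(Y_j)=Y_j+Y_{j+1},\qquad Y_{p+1}:=0.
\]
Since $\Psi(Z)=Z/(1+\eps)$, it follows that
\begin{equation}\label{pair}
\langle Y_j,D\rangle=\langle Y_{j+1},Z\rangle+\frac{\eps}{1+\eps}\langle Y_j,Z\rangle.
\end{equation}

Define $\mathcal N_{p+1}=\mathbb F^n$ and $\mathcal N_j=\{x\in\mathcal N_{j+1}:x^HY_jx=0\}$. Because $Y(s)\ge0$, the form of $Y_j$ is nonnegative on $\mathcal N_{j+1}$. Hence each $\mathcal N_j$ is a subspace. If $P_j$ is the orthogonal projection onto $\mathcal N_j^\perp$, then
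\[
(I-P_j)Y_j(I-P_j)=0,\qquad(I-P_{j+1})Y_j(I-P_{j+1})\ge c(P_j-P_{j+1}).
\]
Put $a_j=\|D^{1/2}P_j\|$. These numbers are bounded, and $\|ZP_j\|+\|DP_j\|\le Ca_j$ by \eqref{Dbd}. The last display therefore implies
\[
|\langle Y_j,Z\rangle|\le Ca_j,\qquad\langle Y_j,D\rangle\ge c\langle P_j-P_{j+1},D\rangle-Ca_{j+1}.
\]
Inserting these bounds into \eqref{pair}, we get $a_j^2\le\langle P_j,D\rangle\le C(a_{j+1}+\eps a_j)$. Thus
\[
a_j\le C\bigl(\eps+\sqrt{a_{j+1}}\bigr),\qquad a_{p+1}=0.
\]
Moreover, $a_j=a_{j+1}$ unless $P_j\ne P_{j+1}$, and the latter happens for at most $d:=\min(n,p)$ indices. We conclude that $a_1\le C\eps^{2^{1-d}}$.

By Lemma~\ref{known}, $Z/\|Z\|$ has a limit $V\ge0$ of norm one as $\eps\to0$. By \eqref{Zeq} and \eqref{Dbd}, $\cL(V)=V$. Hence $\langle Y(s),V\rangle=s^{-1}\tr V$, and so $\langle Y_1,V\rangle=\tr V>0$. For small $\eps$ this gives $\|Z\|\le C\langle Y_1,Z\rangle\le Ca_1$, which proves the first claim.

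2. If $f$ has the form \eqref{cong}, then $B$ is unitary by \eqref{normal}, and \eqref{Zeq} reads
\[
Z=(1+\eps)\cL\bigl(Z(I+Z)^{-1}\bigr).
\]
In an orthonormal basis of $\cR$, the restriction of $\cL$ to $\cK$ is $H\mapsto N^HHN$ or $H\mapsto N^H\overline HN$, with a square matrix $N$. It multiplies $\det_\cR$ by $|\det N|^2$. Since $\cL^k(P)$ grows at most polynomially, $|\det N|\le1$. Taking determinants, we obtain $1+\|Z\|\le\det(I+Z)\le(1+\eps)^n$. Hence $\theta=1$.\qed
\end{proof}

We can now prove the main theorem. It is stated for the original equation, without the normalization \eqref{normal}.

\begin{Theorem}\label{main}
Let $f$ satisfy (b1) and (b2), let $Q>0$, and assume \eqref{cond} in the case of Eq.~\eqref{plus}. Then the following statements hold for iteration \eqref{iter}.
\begin{itemize}
\item[(1)] For Eq.~\eqref{minus}, $\varrho<1$. For Eq.~\eqref{plus}, $\varrho\le1$, with strict inequality if and only if $X<\cF_+(X)$ for some $X>0$.
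\item[(2)] If $\varrho<1$, then
\[
c\,\cL^k(X_M)\le(\pm1)^k(X_k-X_M)\le C\cL^k(X_M).
\]
Consequently $\|X_k-X_M\|\asymp k^{p-1}\varrho^k$ if $\varrho>0$, and $X_k=X_M$ for large $k$ if $\varrho=0$.
\item[(3)] If $\varrho=1$, then there are a rational number $\theta$, given by \eqref{theta}, and a nonzero matrix $\Lambda\ge0$ such that
\[
\lim_{k\to\infty}k^\theta(X_k-X_M)=\Lambda,\qquad2^{1-\min(n,p)}\le\theta\le1.
\]
Every starting matrix $X_1>X_M$ gives the same $\theta$ and $\Lambda$. If $f$ has the form \eqref{cong}, then $\theta=1$.
\item[(4)] If $\varrho=1$, then each eigenvalue $\lambda_i(X_k-X_M)$ is either $O(\sigma^k)$ with $\sigma<1$, or asymptotic to $c_ik^{-\theta_i}$ with $c_i>0$ and $\theta_i\in\mathbb Q$.
\end{itemize}
\end{Theorem}
\begin{proof}
1. Assume \eqref{normal}. For Eq.~\eqref{minus} we have $\cL(I)=I-Q<I$, so $\varrho<1$. For Eq.~\eqref{plus}, take $V\ge0$ with $\|V\|=1$ and $\cL(V)=\varrho V$. If $\varrho>1$, then $E=(\varrho-1)V$ satisfies $E\le\Psi(E)$ by \eqref{lin}. This contradicts \eqref{nofix}.

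The inequality $f(X)^{-1}\ge2I-f(X)$ gives $\cF_+(X)\le I-\cL(I-X)$ for $X>0$. If $X<\cF_+(X)$, then $H=I-X\ge0$ satisfies $\cL(H)<H$, so $\varrho<1$. Conversely, let $\varrho<1$ and $H=\sum_{k\ge0}\cL^k(I)$. Then $\cF_+(I-tH)-(I-tH)=tI+O(t^2)$, which is positive definite for small $t>0$.

2. Assume \eqref{normal} and put $D_k=(\pm1)^kE_k$, so that $D_1=\cL(I)$. The spectrum of $I+f(E_k)=f(X_k)$ lies between $\lambda_{\min}(X_k)$ and $\lambda_{\max}(X_k)$. By \eqref{Psi} and induction, $D_k\ge0$ and
\[
\lambda_{\max}(X_k)^{-1}\cL(D_k)\le D_{k+1}\le\lambda_{\min}(X_k)^{-1}\cL(D_k).
\]
Since $X_k\to I$, we get $\limsup_k\|D_k\|^{1/k}\le\varrho<1$. The products $\prod_k\lambda_{\max}(X_k)$ and $\prod_k\lambda_{\min}(X_k)$ therefore converge to positive numbers, which proves the two-sided bound. Positivity gives $\|\cL^k(I)\|=\|\cL^k\|$. The order of this norm follows from the Jordan form and Lemma~\ref{known}.

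3. We prove (3) and (4) together. Undo the normalization by applying the congruence $H\mapsto X_M^{1/2}HX_M^{1/2}$ to $E_k$, $F_k$, $G_k$ and $W(t)$. Lemmas~\ref{face}, \ref{transfer} and~\ref{approx} remain valid.

Let $i\le\dim\cR$. The function $\lambda_i(W(t))$ is semialgebraic and positive at all large integers. It is thus asymptotic to a positive multiple of $t^{-\theta_i}$, with $\theta_i\in\mathbb Q$. By Lemma~\ref{approx}, $\theta_i$ does not depend on $\eta$. The same lemma shows that the upper and lower limits of $k^{\theta_i}\lambda_i(G_k)$ are finite, positive, and within a factor $e^{6\eta}$ of each other. Since $\eta$ is arbitrary, they coincide. Lemma~\ref{ratio} and \eqref{theta} give $\theta_1=\theta$.

The function $t^\theta W(t)$ is bounded and semialgebraic, so it converges. For large $k$,
\[
\|k^\theta G_k-k^\theta W(k)\|\le(e^{3\eta}-1)\sup_{j\ge1}j^\theta\|G_j\|,
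\]
and the supremum is finite and independent of $\eta$. Hence $k^\theta G_k$ is a Cauchy sequence. Its limit $\Lambda$ is nonzero and does not involve $X_1$.

Lemmas~\ref{transfer} and~\ref{face} carry these limits over from $G_k$ to $F_k$, and then to $E_k$. For $i>\dim\cR$, Lemma~\ref{face} gives $\lambda_i(E_k)=O(\sigma^k)$. The remaining claims about $\theta$ are contained in \eqref{theta} and Proposition~\ref{exponent}.\qed
\end{proof}

\begin{Remark}
\begin{itemize}
\item[1.] Part~(1) is of a type familiar for concave operator equations \cite{DH}, and part~(2) is a linearization argument. The main contribution is in parts~(3) and~(4).
\item[2.] In the notation of \cite{Chiang}, $Q^{(k)}=X_{2k}$ and $T_1=f(T)T$; see Remark~5.1 and Theorem~5.2 there. Hence $\cL^2(H)=T_1^HHT_1$ and $\varrho=\rho(T_1)$. Part~(2) turns the upper estimate for $Q^{(k)}-X_M$ in \cite[Theorem~3.1]{Chiang} into an exact order.
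\item[3.] By part~(3), the ratio of consecutive error norms of the sequence $X_{2r^{j-1}}$ tends to $r^{-\theta}$ in the critical case. For the class of \cite{Chiang} this limit is exactly $1/r$. This proves the assertion of \cite[Theorem~4.1]{Chiang} about the iterates converging to $X_M$, together with a matching lower bound.
\end{itemize}
\end{Remark}

\section{Two families of critical equations}
We now show that the restrictions on $\theta$ in Theorem~\ref{main} cannot be strengthened in general.

\begin{Theorem}\label{sharp}
\begin{itemize}
\item[(1)] For every $n$ there is a critical equation \eqref{plus} of size $n$ with $\theta=2^{1-n}$.
\item[(2)] Every rational number in $(0,1]$ is the exponent $\theta$ of a critical equation \eqref{plus} of some size.
\end{itemize}
In both cases, $A$ can be taken real and square, and $f$ unital and completely positive.
\end{Theorem}
\begin{proof}
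In each example $f(I)=I$ and $Q=I+A^HA$, so $I$ is a solution. Define $\Psi$ by \eqref{Psi} and $Z(\eps)$ as in Lemma~\ref{Zlem}. This construction does not use the maximality of $I$. It suffices to prove that $\|Z(\eps)\|\asymp\eps^\theta$ for the desired $\theta$. Indeed, $0\le X_M-I\le Z(\eps)\to0$ then gives $X_M=I$, and $0\ne Z(\eps)\le(1+\eps)^k\cL^k(Z(\eps))$ gives $\varrho=1$.

1. The first example is a matrix version of the chain of critical types in \cite{FN}. Let $A=\diag(1,\sqrt2,\dots,\sqrt2)$ and
\[
f(X)=\diag\Bigl(x_{11},\frac{x_{11}+x_{22}}2,\dots,\frac{x_{n-1,n-1}+x_{nn}}2\Bigr).
\]
Then $Z(\eps)=\diag(z_1,\dots,z_n)$, where $z_1=\eps$ and $z_i$ is the positive root of
\[
z_i^2+(z_{i-1}-2\eps)z_i=2(1+\eps)z_{i-1}.
\]
By induction, $z_i\sim\sqrt{2z_{i-1}}$ as $\eps\to0$. Hence $\|Z(\eps)\|\asymp\eps^{2^{1-n}}$.

2. The value $\theta=1$ occurs in part~1 with $n=1$. Let $\theta=a/q$ with integers $1\le a<q$. We couple three Jordan blocks, and begin with estimates for a single block.

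Let $J_r$ be the $r\times r$ matrix with $(J_rx)_h=x_h+x_{h+1}$, where $x_{r+1}=0$, and let $e_h$ be the $h$th unit vector. For $0\le b\le1$ and $1\le s\le r$, let $Y=(y_{ij})\ge0$ be the greatest solution of
\begin{equation}\label{block}
Y=(1+\eps)\bigl(J_r^HY(I+Y)^{-1}J_r+b\,e_se_s^H\bigr).
\end{equation}
It is the decreasing limit of the iterates of the right side, started at $(1+\eps)(J_r^HJ_r+be_se_s^H)$, and it is nondecreasing in $b$. The identity
\[
v^HY(I+Y)^{-1}v=\min_w\bigl(\|w-v\|^2+w^HYw\bigr)
\]
applied to these iterates shows that $x^HYx$ is the infimum of
\[
\Gamma=\sum_{j\ge0}(1+\eps)^{j+1}\bigl(\|u^{(j)}\|^2+b|x_s^{(j)}|^2\bigr),\qquad u^{(j)}=x^{(j+1)}-J_rx^{(j)},
\]
over all finitely supported sequences of vectors with $x^{(0)}=x$.

For upper bounds, fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $2r\le L\le1/\eps$, and put
\[
g(j)=\binom j{i-1}\chi(j/L),\qquad x_h^{(j)}=\Delta^{h-1}g(j),
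\]
where $\Delta$ is the forward difference. Then $x^{(0)}=e_i$ and $u^{(j)}=\Delta^rg(j)\,e_r$. Moreover, $|\Delta^hg|\le CL^{i-1-h}$ for $0\le h\le r$, and all terms vanish for $j\ge L$. Therefore
\begin{equation}\label{upper}
y_{ii}\le C\bigl(L^{2(i-r)-1}+bL^{2(i-s)+1}\bigr).
\end{equation}

For lower bounds, take any admissible sequence and form the polynomials $\hat x(z)=\sum_jx^{(j)}z^j$ and $\hat u(z)=\sum_ju^{(j)}z^j$. They satisfy
\begin{align}
(1-z)\hat x_h&=x_h+z\hat x_{h+1}+z\hat u_h,\label{gen1}\\
(1-z)^r\hat x_1&=\sum_{h=1}^r(1-z)^{r-h}z^{h-1}(x_h+z\hat u_h),\label{gen2}
\end{align}
where \eqref{gen2} follows from \eqref{gen1} by elimination. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\hat u(z)\|^2+b|\hat x_s(z)|^2\le\frac{\Gamma}{1+\eps-|z|^2},\qquad|z|^2<1+\eps.
\end{equation}
We apply these estimates, for small $\eps$, in three cases.
\begin{itemize}
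\item[(i)] Let $r=a$ and $b=0$. For $x=e_1$, identity \eqref{gen2} shows that the polynomial $\sum_h(1-z)^{r-h}z^h\hat u_h$ equals $-(1-z)^{r-1}$ modulo $(1-z)^r$. Cauchy's estimate on the circle $|z-1|=\eps/4$ and \eqref{CS} give $\eps^{r-1}\le C\sqrt{\Gamma/\eps}$. Together with \eqref{upper} for $L=1/\eps$, this yields
\[
y_{11}\asymp\eps^{2a-1},\qquad\|Y\|\le C\eps.
\]
\item[(ii)] Let $r=a+1$, $s=2$ and $b\asymp\eps^{2a-1}$. For $x=e_1$, use \eqref{gen1} with $h=1$ and $z=1$. By \eqref{CS}, $1\le2\sqrt{\Gamma/(b\eps)}$. With \eqref{upper} for $L=1/\eps$ we get
\[
y_{11}\asymp\eps^{2a}.
\]
Now take $L=\eps^{-\theta}$. Since $\theta\le a/(a+1)\le1-1/(2a)$, we have $bL^{2a}\le C$. Thus \eqref{upper} gives $\|Y\|\le C\eps^\theta$.
\item[(iii)] Let $r=q$, $s=1$ and $b\asymp\eps^{2a}$. For $L=\eps^{-\theta}$ we have $b\asymp L^{-2q}$, so \eqref{upper} gives $\|Y\|\le C/L$. For $x=e_q$ and $z=1-1/L$, relations \eqref{gen2} and \eqref{CS} give
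\[
z^{q-1}\le L^{-q}|\hat x_1(z)|+\sum_h|\hat u_h(z)|\le C\sqrt{L\Gamma}.
\]
Hence $\|Y\|\asymp\eps^\theta$.
\end{itemize}

To assemble the equation, let $n=2a+1+q$. Denote by $X^{[1]}$, $X^{[2]}$, $X^{[3]}$ the diagonal blocks of $X$ of sizes $a$, $a+1$, $q$, and put
\[
f(X)=\diag\bigl(X^{[1]},X^{[2]},X^{[3]},x^{[1]}_{11},x^{[2]}_{11}\bigr),\qquad
A=\begin{bmatrix}J_a&0&0\\0&J_{a+1}&0\\0&0&J_q\\0&e_2^H&0\\0&0&e_1^H\end{bmatrix}.
\]
The system \eqref{Zeq} is triangular and order preserving. So $Z(\eps)$ is block diagonal, and its blocks are successively the greatest solutions of \eqref{block}. The first block has $b=0$. Each of the other two has $b=y/(1+y)$, where $y$ is the $(1,1)$ entry of the preceding block. Cases (i), (ii) and (iii) apply in turn and give $\|Z(\eps)\|\asymp\eps^\theta$.

Finally, append two zero columns to $A$, and let $f$ ignore the two new rows and columns of $X$. This makes $A$ square and only borders $Z(\eps)$ with zeros.\qed
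\end{proof}

\section{Concluding Remark}
We have determined the exact order of convergence of iteration \eqref{iter} for all equations \eqref{NME} that have a positive definite solution, assuming only $Q>0$, (b1) and (b2). In the critical case the error is asymptotic to $k^{-\theta}\Lambda$ with a rational $\theta$. The period and product assumptions of \cite{Chiang} force $\theta=1$. Without them, the smallest possible exponent in dimension $n$ is $2^{1-n}$.

We have not extended the results of \cite{Chiang} on the minimal solution, or the group-like law behind its accelerated algorithms. Both use the product assumption. It also remains open which rational exponents occur in a given dimension $n$.

\begin{thebibliography}{99}
\bibitem{BK} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. {\em Math. Oper. Res.}, 1:197--208, 1976.
\bibitem{Bhatia} R.~Bhatia. {\em Positive Definite Matrices}. Princeton University Press, 2007.
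\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.
\bibitem{BGV} J.~Bolte, S.~Gaubert, and G.~Vigeral. Definable zero-sum stochastic games. {\em Math. Oper. Res.}, 40:171--191, 2015.
\bibitem{Chiang} C.-Y. Chiang. On a class of nonlinear matrix equations $X\pm A^Hf(X)^{-1}A=Q$. arXiv:1602.02199, 2016.
\bibitem{CCGHLX} C.-Y. Chiang, E.~K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, and S.-F. Xu. Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case. {\em SIAM J. Matrix Anal. Appl.}, 31:227--247, 2009.
\bibitem{CL} M.~G. Crandall and T.~M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. {\em Amer. J. Math.}, 93:265--298, 1971.
\bibitem{DH} T.~Damm and D.~Hinrichsen. Newton's method for concave operators with resolvent positive derivatives in ordered Banach spaces. {\em Linear Algebra Appl.}, 363:43--64, 2003.
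\bibitem{ER} S.~M. El-Sayed and A.~C.~M. Ran. On an iteration method for solving a class of nonlinear matrix equations. {\em SIAM J. Matrix Anal. Appl.}, 23:632--645, 2002.
\bibitem{ERR} J.~C. Engwerda, A.~C.~M. Ran, and A.~L. Rijkeboer. Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$. {\em Linear Algebra Appl.}, 186:255--275, 1993.
\bibitem{FL} A.~Ferrante and B.~C. Levy. Hermitian solutions of the equation $X=Q+NX^{-1}N^*$. {\em Linear Algebra Appl.}, 247:359--373, 1996.
\bibitem{FN} J.~Foster and P.~Ney. Decomposable critical multi-type branching processes. {\em Sankhy\=a Ser. A}, 38:28--37, 1976.
\bibitem{Guo} C.-H. Guo. Convergence rate of an iterative method for a nonlinear matrix equation. {\em SIAM J. Matrix Anal. Appl.}, 23:295--302, 2001.
\bibitem{GL} C.-H. Guo and P.~Lancaster. Iterative solution of two matrix equations. {\em Math. Comp.}, 68:1589--1603, 1999.
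\bibitem{GuoLiang} Z.-C. Guo and X.~Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2022.
\bibitem{Ogura} Y.~Ogura. Asymptotic behavior of multitype Galton--Watson processes. {\em J. Math. Kyoto Univ.}, 15:251--302, 1975.
\bibitem{RR} A.~C.~M. Ran and M.~C.~B. Reurings. On the nonlinear matrix equation $X+A^*\mathcal F(X)A=Q$: solutions and perturbation theory. {\em Linear Algebra Appl.}, 346:15--26, 2002.
\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. {\em SIAM J. Optim.}, 10:1228--1248, 2000.
\bibitem{Van} J.~S. Vandergraft. Spectral properties of matrices which have invariant cones. {\em SIAM J. Appl. Math.}, 16:1208--1222, 1968.
\end{thebibliography}
\end{document}
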